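# Stationary Points of the Quadratically Regularized Wasserstein Control Problem: Convergence and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hillbrecht, Manns and Meyer approximate an elliptic control problem with Wasserstein control costs by mollifying the marginals at scale $\delta$ and adding a quadratic term with weight $\gamma$ to the inner Kantorovich problem. This halves the dimension but destroys convexity, and their convergence theorem covers global minimizers only. We show that *all stationary points* converge to the solution of the original problem, at an explicit rate, if $\gamma$ is at most a suitable power of $\delta$. This holds for every prior and every Wasserstein exponent $\beta>1$. For $\beta\ge2$ and priors comparable to finite mixtures of log-concave densities on $\mathbb R^n$, we find the exact threshold: the choice $\gamma=\delta^\theta$ guarantees convergence if and only if $\theta>n$. For $\theta\le n$, local minimizers can converge to a non-optimal Dirac measure, even though the global minimizers converge to the solution.

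## 1. Introduction

The subject of this paper is the optimal control problem

$$
\min_{\mu\in\mathfrak P(K)}\; J(\mu):=\tfrac12\|G\mu-y_{\rm d}\|_{L^2(X)}^2+\nu\,W_\beta(\mu,\mu^{\rm d})^\beta. \tag{OCP}
$$

The control $\mu$ is a probability measure on a compact subset $K$ of a domain $X\subset\mathbb R^n$. The map $G$ is the solution operator of the Poisson equation, and $W_\beta(\mu,\mu^{\rm d})$ is the Wasserstein distance to a given prior. The problem is convex, but evaluating $J$ requires solving a Kantorovich problem on $\Omega:=X\times X$ with cost $c(x,y)=|x-y|^\beta$.

Hillbrecht, Manns and Meyer [11, Section 3.2.2] treat (OCP) as a bilevel Kantorovich problem in the sense of [12] and regularize its lower level. They replace the marginals by

$$
m_1:=\varphi_\delta*\mu+\frac{\delta}{|X|},\qquad m_2:=\varphi_\delta*\mu^{\rm d}+\frac{\delta}{|X|},
$$

where $\varphi_\delta$ is the standard mollifier. They replace the optimal plan by the solution $\pi_\mu$ of

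$$
\min\Big\{\int_\Omega c\,\pi+\frac\gamma2\|\pi\|_{L^2(\Omega)}^2\;:\;\pi\ge0\text{ has marginals }m_1,m_2\Big\}. \tag{KP$_\gamma$}
$$

The resulting problem is

$$
\min_{\mu\in\mathfrak P(K)}\; J_\gamma^\delta(\mu):=\tfrac12\|G\mu-y_{\rm d}\|_{L^2(X)}^2+\nu\int_\Omega c\,\pi_\mu. \tag{OCP$_\gamma^\delta$}
$$

By duality, it can be written with unknowns on $X$ alone. If $\mu^{\rm d}\in L^2(X)$ and $\gamma,\delta\to0$ with

$$
\gamma/\delta^{2n}\to0, \tag{1.1}
$$

then its global minimizers converge to a solution of (OCP) along a subsequence [11, Corollary 3.13].

As pointed out in [11], the reduction of the dimension comes at the expense of convexity. A numerical method can therefore only be expected to find a stationary point, and the convergence theorem says nothing about such points. The finite-dimensional sequel [10] notes the same difficulty. This raises two questions:

- Do all stationary points of (OCP$_\gamma^\delta$) approximate the solution of (OCP)?
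- Does this require a relation between $\gamma$ and $\delta$ that global minimizers do not need?

We show that the first answer is yes under a suitable coupling of the parameters, and that such a coupling is indeed needed.

Theorem 3.7 bounds the optimality gap of every stationary point by a quantity that vanishes when $\gamma$ is at most a suitable power of $\delta$. The prior may be an arbitrary measure. Our best bound holds for priors comparable to finite sums of log-concave functions, a class that contains all piecewise constant and piecewise affine densities on simplicial meshes. For these priors, (1.1) is sufficient for every $\beta>1$. If $\beta\ge2$, then $\gamma=\delta^\theta$ is sufficient for every $\theta>n$.

Theorem 4.1 shows that the exponent $n$ is optimal. For $\gamma\gtrsim\delta^n$, there are fixed data with a smooth log-concave prior for which the global minimizers converge to the solution, while some local minimizers converge to a wrong limit.

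The structure and numerical solution of the convex problem are studied in [16, 2]. One can also keep convexity by including the regularization term in the upper-level objective, as [3] does for the entropy, but this is a different scheme. The entropic counterpart of $\int c\,\pi_\mu$ is the sharp Sinkhorn cost, whose differentiability in finite dimensions is analyzed in [14].

The closest sensitivity results for quadratic regularization use the product of the marginals as reference measure. The error bounds and stability estimates in [9, 7] have constants that grow like negative powers of the regularization parameter. The expansions in [8] concern fixed smooth marginals that are bounded away from zero. Our questions require a sensitivity bound that *tends to zero*, uniformly over all controls, including atomic ones.

The argument is laid out as follows. Section 2 collects known results and bounds the dual variables. Section 3 proves a Poincaré inequality on the support of $\pi_\mu$ and deduces that $J_\gamma^\delta$ differs from a convex functional by a term with vanishing Lipschitz constant. Section 4 constructs the spurious local minimizers.

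### 1.1. Notation and Standing Assumptions

*Domains.* The set $X\subset\mathbb R^n$, $n\le3$, is the closure of a bounded, connected Lipschitz domain. For a fixed $\rho>0$, the set $K:=\{x\in X:\operatorname{dist}(x,\partial X)\ge\rho\}$ is assumed to be non-empty. We write $|Y|$ for the Lebesgue measure of $Y$. Integrals are taken with respect to this measure unless another one is indicated.

*Marginals.* The set $\mathfrak P(K)$ of probability measures on $K$ carries the weak-$*$ topology, and $\|\cdot\|_{\mathfrak M}$ is the total variation norm. We assume $\mu^{\rm d}\in\mathfrak P(K)$. The mollifier is $\varphi_\delta=\delta^{-n}\varphi(\cdot/\delta)$, where $\varphi$ is the probability density proportional to $\exp(-1/(1-|x|^2))$ on the unit ball.

*Cost function.* We fix $\beta>1$ and set
$$\omega:=\max\{2-\beta,0\}\in[0,1).$$
The number $L_c$ is a Lipschitz constant of $c$ on $\Omega$ in each variable.

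*Objective.* We fix $\nu>0$ and $y_{\rm d}\in L^2(X)$. The function $G\mu$ solves $-\Delta(G\mu)=\mu$ with zero Dirichlet data. The operator $G$ is linear, injective, and continuous from $\mathfrak P(K)$ to $L^2(X)$, cf. [11, Lemma 3.7].

*Parameters and constants.* Throughout, $0<\gamma\le\frac12$ and $0<\delta\le\min\{\rho,\frac12\}$, and
$$\ell:=\log\frac1{\gamma\delta}>1.$$
Constants $C$ depend only on $X$, $\beta$ and $\mu^{\rm d}$. We write $a\lesssim b$ for $a\le Cb$, and $a\preceq b$ for $a\le C\ell^Cb$.

*Stationarity.* The residual of $\bar\mu\in\mathfrak P(K)$ is

$$
\operatorname{res}(\bar\mu):=-\inf_{\mu\in\mathfrak P(K)}\ \limsup_{t\searrow0}\frac{J_\gamma^\delta(\bar\mu+t(\mu-\bar\mu))-J_\gamma^\delta(\bar\mu)}{t}\;\ge0.
$$

We call $\bar\mu$ *stationary* if $\operatorname{res}(\bar\mu)=0$. Every local minimizer is stationary, whether locality refers to the weak-$*$ topology or to $\|\cdot\|_{\mathfrak M}$.

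## 2. Preliminaries and Known Results

**Lemma 2.1.** *Problem (OCP) has a unique solution $\mu^*$. Every minimizing sequence converges weakly-$*$ to $\mu^*$, and*
$$\tfrac12\|G\mu-G\mu^*\|_{L^2(X)}^2\le J(\mu)-J(\mu^*)\qquad\text{for all }\mu\in\mathfrak P(K).$$

*Proof.* The functional $J$ is continuous on the compact set $\mathfrak P(K)$, so it has a minimizer. The inequality holds because $J-\frac12\|G\,\cdot\|_{L^2}^2$ is convex. Injectivity of $G$ gives uniqueness, and compactness then gives the convergence. ∎

**Lemma 2.2** ([13, Lemma 2.1 and Theorem 2.11]). *Let $m_1,m_2\in L^2(X)$ have equal mass and be bounded below by a positive constant. Then (KP$_\gamma$) has a unique solution. A function $\pi$ with marginals $m_1,m_2$ is this solution if and only if there are $\alpha_1,\alpha_2\in L^2(X)$ with*
$$
\gamma\,\pi(x,y)=\big(\alpha_1(x)+\alpha_2(y)-c(x,y)\big)_+\quad\text{a.e. in }\Omega. \tag{2.1}
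$$

We call $\alpha_1,\alpha_2$ the potentials and write $q=q_\mu:=\gamma\pi_\mu$.

### 2.1. Bounds for the Potentials

Our estimates involve the quantities

$$
M:=\max_X m_2,\quad L:=1+\frac{\gamma M}{\delta^{n+1}},\quad H(t):=(L^n\gamma t)^{\frac1{n+1}},\quad \Lambda(t):=\Big(\frac{L}{\gamma t}\Big)^{\frac{\omega}{n+1}}.
$$

None of them depends on $\mu$. For $0<t\le M$ we have $\gamma t\le L$, and hence $\gamma t\le H(t)$ and $\Lambda(t)\ge1$.

The Lipschitz boundary ensures $|X\cap B(x,r)|\gtrsim\min\{r,1\}^n$ for $x\in X$. Integrating near a maximum point shows that every Lipschitz function $f\ge0$ on $X$ satisfies

$$
\max f\lesssim\big(\operatorname{Lip}(f)^n\|f\|_{L^1}\big)^{\frac1{n+1}}+\|f\|_{L^1}. \tag{2.2}
$$

**Lemma 2.3.** *The potentials have Lipschitz representatives for which the marginal constraints hold at every point. They satisfy*
$$
\operatorname{Lip}(\alpha_i)\preceq L,\qquad q(x,y)\preceq H(m_2(y))\quad\text{for all }(x,y)\in\Omega. \tag{2.3}
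$$
*For fixed $\gamma$ and $\delta$, the map $\mu\mapsto q_\mu$ is continuous from $\mathfrak P(K)$ to $C(\Omega)$.*

*Proof.* The function $(x,t)\mapsto\int_X(t+\alpha_2(y)-c(x,y))_+\,dy$ is continuous. In $t$ it increases from $0$ to $\infty$, strictly where it is positive. It therefore equals $\gamma m_1(x)>0$ at a unique $t$, which depends continuously on $x$. This defines a continuous representative of $\alpha_1$, and $\alpha_2$ is treated in the same way.

Next we bound the gradient of $\log m_i$. With $t=1/(1-|x|^2)$, we have $|\nabla\varphi|\le2t^2\varphi$, and $\varphi$ is a multiple of $e^{-t}$. Distinguishing the cases $t\le(n+1)\ell$ and $t>(n+1)\ell$ gives $|\nabla\varphi|\lesssim\ell^2(\varphi+\delta^{n+1})$. Hence $|\nabla\log m_i|\lesssim\ell^2/\delta$ on $\mathbb R^n$.

Let $h:=\max q$, and suppose that $a:=\alpha_1(x')-\alpha_1(x)-L_c|x-x'|$ is positive. Wherever $q(x,y)>0$, we have
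$$q(x',y)\ge q(x,y)+a\ge(1+a/h)\,q(x,y).$$
It follows that $a\le h$ and $m_1(x')\ge(1+a/h)\,m_1(x)$. Thus
$$\frac a{2h}\le\log\Big(1+\frac ah\Big)\lesssim\frac{\ell^2}{\delta}|x-x'|.$$
The same argument applies to $\alpha_2$, so $\operatorname{Lip}(\alpha_i)\preceq1+h/\delta$.

If $h\ge\delta$, then (2.2), applied to the functions $q(\cdot,y)$, gives
$$h\preceq\big((h/\delta)^n\gamma M\big)^{\frac1{n+1}}+\gamma M,$$
and so $h\preceq\gamma M\delta^{-n}$. In either case $1+h/\delta\preceq L$, which is the first bound in (2.3). A second application of (2.2) gives the other one.

Finally, let $\mu_k\rightharpoonup^*\mu$, and normalize the potentials by fixing the value of $\alpha_1$ at one point. They are uniformly Lipschitz by (2.3), and uniformly bounded because $0<\max q\preceq H(M)$. The mollified marginals converge pointwise. Every uniform limit of a subsequence of the potentials therefore defines, through (2.1), a plan with the marginals belonging to $\mu$. By Lemma 2.2, this plan is $\pi_\mu$. ∎

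**Lemma 2.4.** *For all $\mu\in\mathfrak P(K)$,*
$$-C\delta\le\int_\Omega c\,\pi_\mu-W_\beta(\mu,\mu^{\rm d})^\beta\le C\delta+2\max q_\mu.$$

*Proof.* Let $\vartheta$ be an optimal unregularized plan for $m_1,m_2$. Its mass is $1+\delta\le2$, so (2.1) gives

$$
\int c\,d\vartheta\le\int c\,\pi_\mu\le\int\alpha_1m_1+\int\alpha_2m_2\le\int c\,d\vartheta+2\max q_\mu.
$$

By Kantorovich duality [18, Chapter 1], the optimal unregularized cost is a supremum over pairs of functions whose maximum norms and Lipschitz constants are bounded in terms of $c$ and $X$. Passing from $(\mu,\mu^{\rm d})$ to $(m_1,m_2)$ changes the integrals of such functions by at most $C\delta$. ∎

## 3. Convergence of Stationary Points for Vanishing Regularization

Lemma 2.4 shows that $J_\gamma^\delta$ is uniformly close to the convex functional $J$. This alone does not restrict the location of stationary points. To do so, we consider the regularization term

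$$E(\mu):=\tfrac\gamma2\|\pi_\mu\|_{L^2(\Omega)}^2.$$

The optimal value of (KP$_\gamma$) is convex in $\mu$, so $J_\gamma^\delta+\nu E$ is convex. It remains to show that $E$ has a small Lipschitz constant.

### 3.1. A Poincaré Inequality on the Support of the Plan

By a *region* we mean either $X$ itself or a compact convex subset of $X$ that contains a ball of radius $r_0$. The number $r_0>0$ depends only on the prior and will be fixed in the proof of Proposition 3.6.

The following lemma is a variant of the classical potential estimate in [6, Lemmas 7.12 and 7.16].

**Lemma 3.1.** *Let $B$ be a region, let $w\in C(B)$, and let $e\ge0$ be a bounded Borel function. Suppose that $|w(y)-w(y')|^2\le\int_{[y,y']}e\,ds$ for every segment $[y,y']\subset B$. Then there is $k\in\mathbb R$ such that*
$$\int_Y|w-k|^2\lesssim|Y|^{1/n}\int_Be\qquad\text{for all Borel sets }Y\subset B.$$

*Proof.* Let $U\subset B$ be star-shaped with respect to a ball $D$, and let $w_D$ be the mean of $w$ over $D$. For $y\in U$, polar coordinates centered at $y$ give

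$$
|w(y)-w_D|^2\le\frac1{|D|}\int_D\int_{[y,y']}e\,ds\,dy'\le\frac{(\operatorname{diam}X)^n}{n|D|}\int_B\frac{e(z)}{|y-z|^{n-1}}\,dz.
$$

Since $\int_Y|y-z|^{1-n}dy\lesssim|Y|^{1/n}$, the claim holds for $Y\subset U$ with $k=w_D$. This covers convex regions.

The interior of $X$ is a finite union of open sets $U_i$ that are star-shaped with respect to balls $D_i$ [15, Section 1.1.9]. If $U_i\cap U_j\ne\emptyset$, the choice $Y=U_i\cap U_j$ shows $|w_{D_i}-w_{D_j}|^2\lesssim\int_Xe$. By connectedness, this holds for all $i,j$. Since $|Y|\lesssim|Y|^{1/n}$, we may take $k=w_{D_1}$. ∎

For $\mu\in\mathfrak P(K)$, set
$$q_0:=\frac{\gamma\delta}{2|X|^2},\qquad A:=\{q_\mu>q_0\}\subset\Omega.$$
Because $m_i\ge\delta/|X|$, we have

$$
\int_X(q(x,y)-q_0)_+\,dy\ge\tfrac\gamma2m_1(x),\qquad\int_X(q(x,y)-q_0)_+\,dx\ge\tfrac\gamma2m_2(y). \tag{3.1}
$$

The next result plays the role of the variance inequalities known for unregularized and entropic transport [5, 4]. Its proof uses a family of probability densities supported in the sections of $A$, whose variation along a segment is controlled by an integration by parts.

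**Proposition 3.2.** *Let $B$ be a region, and let $m_2\ge\underline m\ge\delta/|X|$ on $B$. For all $f,g\in C(X)$ there is $k\in\mathbb R$ such that, for all Borel sets $Y\subset B$,*

$$
\int_Y|g-k|^2\preceq\frac{\Lambda(\underline m)\,|Y|^{1/n}+H(\underline m)}{\gamma\,\underline m}\int_A|f(x)-g(y)|^2\,dx\,dy.
$$

*Proof.* Put $\eta:=\gamma\underline m/2$. For $y\in B$, define $\psi(y)$ by requiring that
$$\kappa(x,y):=\eta^{-1}\big(\alpha_1(x)+\psi(y)-c(x,y)\big)_+$$
be a probability density in $x$. By monotonicity, $\psi$ is $L_c$-Lipschitz. By (3.1), $\psi\le\alpha_2-q_0$, so $\kappa$ vanishes outside $A$. Moreover, (2.2) and (2.3) give $\eta\kappa\preceq H(\underline m)$.

Define
$$
w(y):=\int_Xf(x)\kappa(x,y)\,dx,\qquad e(y):=\frac1\eta\int_X\mathbf 1_A(x,y)\,|f(x)-g(y)|^2\,dx.
$$
Jensen's inequality yields
$$|w(y)-g(y)|^2\preceq H(\underline m)\,e(y). \tag{3.2}$$

Let $y_t$, $0\le t\le T$, parametrize a segment in $B$ by arc length, and let dots denote derivatives along it. The function $\kappa$ is Lipschitz. Almost everywhere,
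$$\eta\dot\kappa=\mathbf 1_{\{\kappa>0\}}(\dot\psi-\dot c),\qquad\int_X\dot\kappa\,dx=0.$$
Hence $\dot w=\int_X(f(x)-g(y_t))\,\dot\kappa\,dx$, and the Cauchy–Schwarz inequality gives

$$
|\dot w|^2\le e(y_t)\,I(t),\qquad I(t):=\eta\int_X\dot\kappa^2\,dx=-\int_X\dot\kappa\,\dot c\,dx.
$$

Since $\beta>1$, the function $\dot c$ is absolutely continuous in $t$, with $|\ddot c|\lesssim|x-y_t|^{-\omega}$. Splitting the following integral at $|x-y|=(\max\kappa)^{-1/n}$ shows that
$$\int_X\kappa(x,y)\,|x-y|^{-\omega}\,dx\lesssim(\max\kappa)^{\omega/n}\preceq\Lambda(\underline m).$$
Integration by parts in $t$ now gives

$$
\int_0^TI\,dt=-\Big[\int_X\kappa\,\dot c\,dx\Big]_0^T+\int_0^T\!\!\int_X\kappa\,\ddot c\,dx\,dt\preceq\Lambda(\underline m).
$$

Therefore $|w(y_T)-w(y_0)|^2\preceq\Lambda(\underline m)\int_0^Te(y_t)\,dt$. Apply Lemma 3.1 to $w$, and use (3.2) to pass from $w$ to $g$. ∎

**Remark 3.3.** Applying Proposition 3.2 with $B=Y=X$ to the differences of two pairs of potentials shows that the potentials are unique up to opposite constants. By the proof of Lemma 2.3, the normalized potentials then depend continuously on $\mu$. Local minimizers of the formulation in [11], where the state and the potentials are additional variables, are thus stationary in our sense.

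### 3.2. Sensitivity of the Regularization Term

The difference of two plans behaves like an electrical current, with the difference of the potentials as voltage. The flux across any voltage level is at most the size of the source. We combine this fact with Proposition 3.2 by truncating at dyadic quantiles. Such truncations are familiar from elliptic equations with measure data [1], and the linearization (3.4) is also used in [8].

Primes denote the objects associated with a second control $\mu'$.

**Proposition 3.4.** *Let $\mu,\mu'\in\mathfrak P(K)$ satisfy $\max|q-q'|\le q_0$, and put $\tau:=\|\mu-\mu'\|_{\mathfrak M}$. Let $Y$ be a Borel subset of a region $B$. Suppose that $m_2\ge\underline m$ on $B$ and $m_2\le\overline m$ on $Y$, where $\delta/|X|\le\underline m\le\overline m\le M$. Then*

$$
\int_{X\times Y}(q+q')\,|\pi'-\pi|\preceq\tau\left[\frac{H(\overline m)}{\underline m}\Big(\Lambda(\underline m)\,\|m_2\|_{L^n(Y)}+H(\overline m)\,\overline m\Big)\right]^{1/2}. \tag{3.3}
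$$

*Proof. Step 1: The flux bound.* Set $u:=\alpha_1'-\alpha_1$ and $v:=\alpha_2-\alpha_2'$. Since $(\cdot)_+$ is non-decreasing and $1$-Lipschitz,

$$
\gamma\,(\pi'-\pi)(x,y)=\chi(x,y)\,\big(u(x)-v(y)\big) \tag{3.4}
$$

for a Borel function $\chi:\Omega\to[0,1]$. We choose $\chi=1$ where $u(x)=v(y)$. Both plans are positive on $A$, so $\chi=1$ on $A$. Hence

$$
\mathcal E(f,g):=\frac1\gamma\int_\Omega\chi\,|f(x)-g(y)|^2\ \ge\ \frac1\gamma\int_A|f(x)-g(y)|^2.
$$

Let $\Phi:\mathbb R\to\mathbb R$ be bounded and non-decreasing. By (3.4), the product of $\pi'-\pi$ and $\Phi(u(x))-\Phi(v(y))$ is non-negative. The plans have the same second marginal, and $m_1'-m_1$ has mean zero and $L^1$-norm at most $\tau$. Thus

$$
\int_\Omega|\pi'-\pi|\,\big|\Phi(u(x))-\Phi(v(y))\big|=\int_X\Phi(u)\,(m_1'-m_1)\le\tau\,(\sup\Phi-\inf\Phi). \tag{3.5}
$$

*Step 2: A rough bound on the energy.* The numbers $\ell$, $M$, $H(M)$ and $\Lambda(\delta/|X|)$ are at most $(\gamma\delta)^{-C}$. Proposition 3.2 on the region $X$ therefore provides $k$ with
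$$\|v-k\|_{L^2}^2\le(\gamma\delta)^{-C}\mathcal E(u,v).$$
By (3.1) and (2.3), each section $\{y:(x,y)\in A\}$ has measure at least $(\gamma\delta)^C$. Integrating $|u(x)-k|^2\le2|u(x)-v(y)|^2+2|v(y)-k|^2$ over $A$ gives a bound of the same form for $\|u-k\|_{L^2}^2$. On the other hand,
$$\mathcal E(u,v)=\int_X(u-k)(m_1'-m_1)\lesssim\delta^{-n/2}\,\tau\,\|u-k\|_{L^2}.$$
Together these imply
$$\mathcal E(u,v)\le(\gamma\delta)^{-C}\tau^2. \tag{3.6}$$

*Step 3: Decomposition into layers.* For $p\in(0,1)$, let $t_p$ be the smallest $p$-quantile of $v$ on $B$. Then
$$|B\cap\{v\le t_p\}|\ge p|B|,\qquad|B\cap\{v\ge t_p\}|\ge(1-p)|B|.$$
We use the levels $t_p$ with $p=2^{-j}$ or $p=1-2^{-j}$, $1\le j\le N$, where $N\lesssim\ell$ is chosen below. Their complement in $\mathbb R$ consists of at most $2N$ open intervals.

Pairs $(x,y)$ with $u(x)=v(y)$ do not contribute to (3.3). Consider next the pairs for which a given level $t_p$ lies in the closed interval between $u(x)$ and $v(y)$. By (3.5) with $\Phi=\operatorname{sign}(\cdot-t_p)$, the integral of $|\pi'-\pi|$ over these pairs is at most $2\tau$. Summing over the levels and using (2.3), their total contribution is $\preceq\tau H(\overline m)$. This is bounded by the right-hand side of (3.3).

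For each remaining pair, $u(x)$ and $v(y)$ lie in the same open interval $S$. Let $\Phi_S$ be the projection of $\mathbb R$ onto $\overline S$, and put
$$Y_S:=Y\cap\{v\in S\},\qquad\mathcal E_S:=\mathcal E(\Phi_S(u),\Phi_S(v)).$$
By (3.4), the Cauchy–Schwarz inequality and (2.3), the contribution of $S$ is at most

$$
\Big(\frac1\gamma\int_{X\times Y_S}(q+q')^2\Big)^{1/2}\mathcal E_S^{1/2}\preceq\Big(H(\overline m)\,\mathcal E_S\int_{Y_S}m_2\Big)^{1/2}. \tag{3.7}
$$

If $S$ is unbounded, then $|Y_S|\le2^{-N}|X|$ and $\mathcal E_S\le\mathcal E(u,v)$. In view of (3.6) and $H(\overline m)\ge(\gamma\delta)^C$, we can choose $N\lesssim\ell$ so that (3.7) is $\preceq\tau H(\overline m)$.

*Step 4: The bounded layers.* Let $S=(t_p,t_{p'})$ for consecutive values $p<p'$, and set $a:=(p'-p)|B|$. Then $|Y_S|\le a$.

Since $p'-p\le\min\{p,1-p'\}$, there are two subsets of $B$, each of measure $a$, on which $\Phi_S(v)$ equals $t_p$ and $t_{p'}$, respectively. Proposition 3.2, applied on their union, gives
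$$a\,|S|^2\preceq\underline m^{-1}\big(\Lambda(\underline m)\,a^{1/n}+H(\underline m)\big)\,\mathcal E_S.$$
As $\Phi_S$ is $1$-Lipschitz, (3.4) and (3.5) give $\mathcal E_S\le\tau|S|$. Eliminating $|S|$, we obtain
$$\mathcal E_S\preceq\frac{\tau^2}{\underline m}\Big(\Lambda(\underline m)\,a^{\frac1n-1}+H(\underline m)\,a^{-1}\Big).$$
Finally,
$$\int_{Y_S}m_2\le\min\big\{\|m_2\|_{L^n(Y)}\,a^{1-\frac1n},\ \overline m\,a\big\}.$$
When the last two bounds are inserted in (3.7), the powers of $a$ cancel. Summing over the $O(\ell)$ intervals proves (3.3). ∎

We say that the prior is of *log-concave type* if it has a density $g$ with
$$C^{-1}\sum_{i}g_i\le g\le C\sum_{i}g_i\quad\text{a.e. in }\mathbb R^n$$
for finitely many bounded log-concave functions $g_i\ge0$ with positive integral. Examples are:

- densities bounded above and away from zero on a finite union of convex bodies, and zero elsewhere;
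- finite mixtures of Gaussians truncated to convex bodies;
- non-negative piecewise affine densities on a simplicial mesh.

**Assumption 3.5.** One of the following two cases holds, and the number $\varepsilon>0$ defined there satisfies $\varepsilon\le1$.

**(A)** The prior is of log-concave type, $\delta$ is below a positive constant depending on the prior, and
$$\varepsilon^2:=\gamma^{\frac{1-\omega}{n+1}}+\frac{\gamma}{\delta^{n+\omega}}.$$

**(B)** The prior belongs to $L^s(X)$ with $1<s\le\infty$, or it is an arbitrary measure and $s:=1$. In this case
$$\varepsilon^2:=\Big(\frac{\gamma^{1-\omega}}{\delta^{\theta_s+\omega}}\Big)^{\frac1{n+1}},\qquad\theta_s:=\frac ns+(n+1)\max\Big\{1,\frac ns\Big\}.$$

**Proposition 3.6.** *Under Assumption 3.5, all $\mu,\mu'\in\mathfrak P(K)$ satisfy*
$$\max q_\mu\preceq\varepsilon^2,\qquad|E(\mu')-E(\mu)|\preceq\varepsilon\,\|\mu'-\mu\|_{\mathfrak M}.$$

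*Proof.* By Lemma 2.3, $q$ depends uniformly continuously on the control along the segment from $\mu$ to $\mu'$. Subdividing the segment, we may assume $\max|q-q'|\le q_0$. We then estimate
$$E(\mu')-E(\mu)=\frac12\int_\Omega(q+q')(\pi'-\pi)$$
by Proposition 3.4. For the bound on $q_\mu$, it suffices by (2.3) to check that $H(M)\lesssim\varepsilon^2$.

*Case (A).* Here $M\lesssim1$. For $t\le M$,

$$
H(t)\le H(t)\Lambda(t)=L^{\frac{n+\omega}{n+1}}(\gamma t)^{\frac{1-\omega}{n+1}}\lesssim\varepsilon^2. \tag{3.8}
$$

The mollifier is log-concave, and convolutions of log-concave functions are log-concave [17]. So the functions $g_i^\delta:=\varphi_\delta*g_i$ have convex superlevel sets. Choose $t_0,r_0>0$ such that each $g_i$ is at least $t_0$ on some ball of radius $2r_0$. For $\delta\le r_0$ and $t>0$, the sets
$$B_{i,t}:=\{g_i^\delta\ge\min\{t,t_0\}\}$$
are then regions.

The density $m_2$ is comparable to $\max\{\delta,\max_ig_i^\delta\}$. We cover $X$ by the set $X\cap\{\max_ig_i^\delta\le\delta\}$, paired with the region $X$, and by the sets
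$$Y_{i,t}:=\{g_i^\delta=\max\nolimits_jg_j^\delta,\ \ t\le g_i^\delta\le2t\},\qquad t=\delta,2\delta,4\delta,\dots,$$
paired with the regions $B_{i,t}$. Only $O(\ell)$ of these sets are non-empty, since this requires $t\lesssim1$.

For each non-empty pair $(Y,B)$, the numbers $\overline m:=\sup_Ym_2$ and $\underline m:=\min_Bm_2$ satisfy $\underline m\le\overline m\lesssim\underline m$. By (3.8), the square bracket in (3.3) is therefore $\lesssim\varepsilon^2+\varepsilon^4\lesssim\varepsilon^2$. Summing over the cover proves the claim.

*Case (B).* Young's inequality gives $M\lesssim\delta^{-n/s}$ and $\|m_2\|_{L^n(X)}\lesssim\delta^{1-\max\{1,n/s\}}$. From $\varepsilon\le1$ we get $\gamma\le\delta^{\theta_s}$, so $\gamma M\lesssim\delta^{n+1}$. Hence $L\lesssim1$ and $H(M)\lesssim\delta$.

Take $Y=B=X$, $\underline m=\delta/|X|$ and $\overline m=M$. Up to a constant, the square bracket in (3.3) is at most
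$$(\gamma\delta^{-n/s})^{\frac1{n+1}}\,(\gamma\delta)^{-\frac{\omega}{n+1}}\,\delta^{-\max\{1,n/s\}}=\varepsilon^2.$$
The first factor bounds $H(M)$ up to a constant and the other two are at least one, so also $H(M)\lesssim\varepsilon^2$. ∎

### 3.3. Near-Optimality of Stationary Points

**Theorem 3.7.** *Under Assumption 3.5, every $\bar\mu\in\mathfrak P(K)$ satisfies*

$$
\tfrac12\|G\bar\mu-G\mu^*\|_{L^2(X)}^2\le J(\bar\mu)-J(\mu^*)\le\operatorname{res}(\bar\mu)+C\nu\,\big(\delta+\ell^C\varepsilon\big).
$$

*In particular, every stationary point of (OCP$_\gamma^\delta$) solves (OCP) up to the error $C\nu(\delta+\ell^C\varepsilon)$, uniformly in $y_{\rm d}$.*

*Proof.* Let $L_E\preceq\varepsilon$ be the Lipschitz constant of $E$, and put $\mu_t:=\bar\mu+t(\mu^*-\bar\mu)$. Since $J_\gamma^\delta+\nu E$ is convex and $\|\mu^*-\bar\mu\|_{\mathfrak M}\le2$,

$$
\frac{J_\gamma^\delta(\mu_t)-J_\gamma^\delta(\bar\mu)}{t}\le J_\gamma^\delta(\mu^*)-J_\gamma^\delta(\bar\mu)+4\nu L_E\qquad\text{for }0<t\le1.
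$$

The upper limit of the left-hand side as $t\searrow0$ is at least $-\operatorname{res}(\bar\mu)$. By Lemma 2.4 and Proposition 3.6, $|J_\gamma^\delta-J|\le C\nu(\delta+\ell^C\varepsilon^2)$. This proves the second inequality. The first one is Lemma 2.1. ∎

**Corollary 3.8.** *Let $\gamma_k,\delta_k\to0$, and let $\bar\mu_k$ be controls whose residuals in the corresponding problems tend to zero. Assume one of the following:*

1. *The prior is of log-concave type and (1.1) holds.*
2. *The prior is of log-concave type and $\gamma_k\le\delta_k^\theta$ for some $\theta>n+\omega$.*
3. *The prior and $s$ are as in case (B), and $\gamma_k\le\delta_k^\theta$ for some $\theta>(\theta_s+\omega)/(1-\omega)$.*

*Then $\bar\mu_k\rightharpoonup^*\mu^*$ and $G\bar\mu_k\to G\mu^*$ in $L^2(X)$. Every weak-$*$ accumulation point of the regularized plans is an optimal plan between $\mu^*$ and $\mu^{\rm d}$.*

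*Proof.* The first condition implies the second for large $k$, because $2n>n+\omega$. Under the second or third condition, $\varepsilon$ is bounded by a multiple of a positive power of $\gamma_k$, while $\ell=O(|\log\gamma_k|)$. By Theorem 3.7, $(\bar\mu_k)$ is a minimizing sequence for $J$, and Lemma 2.1 applies. The marginals of the plans converge to $\mu^*$ and $\mu^{\rm d}$. Their costs converge to the optimal cost by Lemma 2.4 and Proposition 3.6. ∎

For $\beta\ge2$ and $\gamma=\delta^\theta$, all stationary points thus converge once $\theta$ exceeds the following values. For comparison, (1.1) reads $\theta>2n$.

| Prior | $n=1$ | $n=2$ | $n=3$ |
|---|---|---|---|
| log-concave type | $1$ | $2$ | $3$ |
| $L^\infty$ | $2$ | $3$ | $4$ |
| $L^2$ | $5/2$ | $4$ | $15/2$ |
| arbitrary measure | $3$ | $8$ | $15$ |

**Remark 3.9.** The restriction $n\le3$ is only needed for the tracking term. The cost enters only through its Lipschitz constant and the bound on $\ddot c$ in Proposition 3.2. Proposition 3.6 therefore holds in every dimension. With $\omega=0$, it also holds for every cost of class $C^2$ on $\mathbb R^n\times\mathbb R^n$, without any convexity or twist condition.

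## 4. Spurious Local Minimizers

We now show that the first row of the table cannot be improved. The mechanism is the following. Suppose that the control is concentrated near a point and that $\gamma\gtrsim\delta^n$. A small mass moved away from this point is then coupled mainly with the part of the prior where the density is high. It cannot exploit the savings in transport cost offered by the tail of the prior.

**Theorem 4.1.** *Let $\beta>1$, $\nu>0$ and $\gamma_0>0$. Let $X=[-1,2]^n$ and $K=[0,1]^n$, and let $\mu_0$ be the Dirac measure at the origin. There are a prior with a smooth log-concave density and a desired state $y_{\rm d}\in L^2(X)$ with the following properties.*

1. *For all sufficiently small $\delta$ and all $\gamma\ge\gamma_0\delta^n$, problem (OCP$_\gamma^\delta$) has a weak-$*$ local minimizer $\bar\mu$ with $\int|x|\,d\bar\mu=O(\delta)$.*
2. *The measure $\mu_0$ does not solve (OCP).*
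3. *The global minimizers of (OCP$_\gamma^\delta$) converge weakly-$*$ to $\mu^*$ as $\gamma,\delta\to0$, without any coupling of the parameters.*

*Proof.* In this proof, constants depend only on $n$ and $\beta$. We first choose a small $\zeta>0$, then a small $\sigma\in(0,\frac18)$, and finally take $\delta$ small in terms of both.

*Step 1: The data.* Let $y_0:=(\frac12,\dots,\frac12)$, and let the prior have the density $g:=\varphi_\sigma(\cdot-y_0)$. Put $b(y):=\beta|y|^{\beta-2}y$, with $b(0)=0$. By convexity,
$$c(x,y)\ge|y|^\beta-b(y)\cdot x. \tag{4.1}$$
The numbers $b_0:=b_i(y_0)$ and $D:=|\nabla b_i(y_0)|$ are positive and do not depend on $i$. Set
$$b_*:=b_0+D(1-\zeta)\sigma,\qquad N(\mu):=\int_K\sum_{i=1}^nx_i\,d\mu\ \ge\ \int_K|x|\,d\mu.$$

Choose $p\in C_c^\infty(\operatorname{int}X)$ with $p(x)=\nu b_*\sum_ix_i$ on $K$, and let $y_{\rm d}:=G\mu_0+\Delta p$. The tracking term $F(\mu):=\frac12\|G\mu-y_{\rm d}\|_{L^2}^2$ then satisfies

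$$
F(\mu)=F(\mu_0)+\nu b_*N(\mu)+\tfrac12\|G(\mu-\mu_0)\|_{L^2}^2. \tag{4.2}
$$

*Step 2: The plan cannot concentrate on the tail of the prior.* Let $a$ be the value of $\varphi$ at radius $\frac14$. Choose $R\in(\frac14,1)$ with $\varphi\le a/8$ outside $B(0,R)$, and put
$$P:=B(y_0,\sigma/4),\qquad Z:=\{z:R\sigma\le|z-y_0|\le2\sigma\}.$$
For small $\delta$, we have $m_2\ge\frac34a\sigma^{-n}$ on $P$ and $m_2\le\frac14a\sigma^{-n}$ on $Z$.

We claim that there is a constant $C_1$ such that the conditions

$$
r\ge\delta,\qquad N(\mu)\le r,\qquad\gamma\ge C_1\sigma(\sigma r)^n \tag{4.3}
$$

imply

$$
\pi_\mu(x,z)\le C\sigma^{-n}m_1(x)\qquad\text{for all }x\in X,\ z\in Z. \tag{4.4}
$$

To prove this, fix $T\ge1$ with $2/T\le\frac a8|B(0,\frac14)|$, and let $U:=X\cap B(0,2Tr)$. By Markov's inequality, $\int_{X\setminus U}m_1\le1/T+\delta\le2/T$ for small $\delta$. A second use of Markov's inequality shows that
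$$P':=\Big\{y\in P:\int_{X\setminus U}\pi_\mu(x,y)\,dx\le\tfrac14a\sigma^{-n}\Big\}$$
has measure at least $|P|/2$.

Fix $y\in P'$ and $z\in Z$. Then
$$\int_U\big(q(x,y)-q(x,z)\big)\,dx\ge\tfrac14a\gamma\sigma^{-n}.$$
By (2.1), the integrand is at most the positive part of
$$d(x):=\alpha_2(y)-c(x,y)-\alpha_2(z)+c(x,z).$$
Thus $\max d\gtrsim\gamma(\sigma r)^{-n}$. The oscillation of $d$ on $X$ is at most $2L_c|y-z|\le6L_c\sigma$. If $C_1$ is large enough, it follows that $d\ge0$ on $X$, and so $\pi_\mu(x,z)\le\pi_\mu(x,y)$ for every $x$. Averaging over $y\in P'$ gives (4.4).

*Step 3: A barrier around $\mu_0$.* Assume (4.3), $1-3\zeta\ge R$ and $\delta\le\zeta\sigma$. Let
$$Q:=B(y_0,(1+\zeta)\sigma),\qquad Z_\zeta:=Q\setminus B(y_0,(1-3\zeta)\sigma).$$
Then $Z_\zeta\subset Z$, $|Z_\zeta|\le C\zeta\sigma^n$ and $\int_{X\setminus Q}m_2\le\delta$. On $Q$, Taylor's formula gives

$$
0<b_i(y)\le b_0+D|y-y_0|+C\sigma^2\le b_*-2D\zeta\sigma+C\sigma^2+4D\zeta\sigma\,\mathbf 1_{Z_\zeta}(y).
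$$

Together with (4.4), this yields for every $x\in X$

$$
\int_Qb_i(y)\,\pi_\mu(x,y)\,dy\le\big(b_*-2D\zeta\sigma+C\sigma^2+C\zeta^2\sigma\big)m_1(x)\le(b_*-D\zeta\sigma)\,m_1(x).
$$

The last inequality holds if $\zeta$ and then $\sigma$ are chosen small enough. We multiply by $(x_i)_+$ and integrate, using $\int_X(x_i)_+m_1\le\int x_i\,d\mu+C\delta$. With (4.1), we obtain
$$\int_\Omega c\,\pi_\mu\ge\int_X|y|^\beta m_2-(b_*-D\zeta\sigma)N(\mu)-C\delta.$$
The Lipschitz continuity of $c$ gives $\int c\,\pi_{\mu_0}\le\int_X|y|^\beta m_2+C\delta$. By (4.2), there is thus a constant $C_2>0$ such that (4.3) implies

$$
J_\gamma^\delta(\mu)-J_\gamma^\delta(\mu_0)\ge\nu\big(D\zeta\sigma\,N(\mu)-C_2\delta\big). \tag{4.5}
$$

Now take $r:=2C_2\delta/(D\zeta\sigma)$. Choose $\sigma$ so small that, in addition, $r\ge\delta$ and
$$C_1\sigma\Big(\frac{2C_2}{D\zeta}\Big)^n\le\gamma_0.$$
Then (4.3) holds whenever $\gamma\ge\gamma_0\delta^n$ and $N(\mu)\le r$.

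By Lemma 2.3, $J_\gamma^\delta$ attains its minimum over the compact set $\{N\le r\}$ at some $\bar\mu$. Comparison with $\mu_0$ in (4.5) shows $N(\bar\mu)\le r/2$. So $\bar\mu$ lies in the weak-$*$ open set $\{N<r\}$ and is a local minimizer. This proves the first assertion.

*Step 4: The limit is not optimal.* At the point $y_0+\sigma\nabla b_1(y_0)/D$, we have $b_1\ge b_0+D\sigma-C\sigma^2>b_*$ for small $\sigma$. Hence $Y:=\{y\in B(y_0,\sigma):b_1(y)>b_*\}$ satisfies $\mu^{\rm d}(Y)>0$. For a sufficiently small $t\in(0,1)$,
$$\Gamma:=\int_Y\big(c(te_1,y)-c(0,y)+b_*t\big)\,d\mu^{\rm d}(y)<0.$$

Modify the plan $\mu_0\otimes\mu^{\rm d}$ by supplying a fraction $\lambda$ of the mass on $Y$ from $te_1$ instead of the origin. By (4.2), its first marginal $\mu_\lambda$ satisfies
$$J(\mu_\lambda)\le J(\mu_0)+\nu\lambda\Gamma+O(\lambda^2)<J(\mu_0)$$
for small $\lambda>0$.

*Step 5: Global minimizers.* Let $\pi^*$ be an optimal plan between $\mu^*$ and $\mu^{\rm d}$. Partition $K$ into cubes $K_j$ of side $1/k$, and let $g_j\le g$ be the density of $\pi^*(K_j\times\cdot)$. The plans
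$$\vartheta_k(x,y):=k^n\sum_j\mathbf 1_{K_j}(x)\,g_j(y)$$
are bounded functions, have second marginal $\mu^{\rm d}$, and converge weakly-$*$ to $\pi^*$. Denote their first marginals by $\hat\mu_k$.

As in [11, Proposition 3.3], mollifying $\vartheta_k$ in both variables and adding $\delta/|X|^2$ gives a competitor in (KP$_\gamma$) for the control $\hat\mu_k$. For fixed $k$, its $L^2$-norm is bounded uniformly in $\delta$. Hence

$$
\limsup_{\gamma,\delta\to0}\ \min J_\gamma^\delta\le F(\hat\mu_k)+\nu\int_\Omega c\,\vartheta_k\ \longrightarrow\ J(\mu^*)\qquad\text{as }k\to\infty.
$$

Lemma 2.4 gives $J\le J_\gamma^\delta+C\nu\delta$. The global minimizers therefore form a minimizing family for $J$, and Lemma 2.1 completes the proof. ∎

Combining Corollary 3.8 with Theorem 4.1 for $\gamma_0=1$ gives the threshold.

**Corollary 4.2.** *Let $\beta\ge2$, $\theta>0$ and $\gamma=\delta^\theta$. The following statements are equivalent.*

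1. *$\theta>n$.*
2. *For all data with a prior of log-concave type, every family of stationary points of (OCP$_\gamma^\delta$) converges weakly-$*$ to the solution of (OCP) as $\delta\searrow0$.*
3. *For all such data, the same holds for every family of weak-$*$ local minimizers.*

Sharpness is established only in the setting of this corollary. For $1<\beta<2$ and priors of log-concave type, our results place the critical exponent between $n$ and $n+2-\beta$. For general priors in $L^2(X)$, our sufficient condition can be stronger than (1.1), and we do not know whether (1.1) is enough.
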